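\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bet}{{\boldsymbol\eta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ora}{\mathrm{Oracle}}
\newcommand{\kl}{\mathrm{kl}}
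\newcommand{\tr}{\mathsf{T}}
\newcommand{\cts}{\textsc{cts}}
\newcommand{\rte}{\textsc{reduce2exact}}

\title{From Logarithmic to Bounded Approximation Regret\\ for Combinatorial Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Combinatorial Thompson Sampling (\cts) in semi-bandit problems solved by an approximation oracle. Under a condition called \rte, \citet{perrault22} bounded its approximation regret by $\cO(\log(T)/\Delta)$, where $\Delta$ is the smallest positive gap of any action. We show that only the actions returned at the \emph{frontier} of the oracle, that is, at the cheapest estimation errors that cause exploration, contribute to the logarithmic term. When these actions meet the approximation benchmark, the unmodified policy has \emph{bounded} regret. This is the case for the usual greedy oracle on a broad class of coverage problems. We also show that the earlier bound needs a factor $1/p^*$ when a multi-stage oracle is combined with probabilistically triggered arms. Finally, we give polynomial-time oracles, with the usual approximation ratios, for probabilistic maximum coverage and influence maximization with budget $k\ge3$, and for Max-Cut. With these oracles, the regret of \cts{} is at most a polynomial in the problem size, for all horizons and all mean vectors. For coverage with $k\le2$, no policy has such a guarantee.
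\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an agent repeatedly chooses among $n$ arms with unknown mean outcomes, and learns only about the arm it chooses \citep{lai85}. In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, an action involves several arms, all of which are observed. Its expected reward $r(A,\bmu^*)$ is a known function of the unknown mean vector $\bmu^*$ \citep{chen16,wang17}. Maximizing $r(\cdot,\bmu)$ is often NP-hard. The agent then relies on an $\alpha$-approximation oracle, and in each round it is charged the amount by which its action falls short of $\alpha$ times the optimum. The expected total charge is the \emph{approximation regret}.

Optimistic policies feed upper confidence bounds to the oracle. For monotone rewards, they have logarithmic approximation regret with any oracle \citep{chen16,wang17}. Combinatorial Thompson Sampling (\cts) feeds a posterior sample instead. With an exact oracle, its leading regret term has a better dependence on the action size \citep{wang18,perrault20}, but with some approximation oracles its regret is linear \citep{wang18}. For the greedy oracle, \citet{kong21} proved an $\cO(\log(T)/\Delta^2)$ bound. \citet{perrault22} then isolated the class \rte{} of oracles that solve $\ell$ sub-problems exactly, one after the other. The main theorem of that paper is the bound
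\begin{equation}\label{eq:old}
\cO\bigg(\sum_{i\in[n]}\frac{\big(\sum_{j\in[\ell]}c_jB_{ij}\big)^2\log(m)\log(T)}{\Delta_{i,\min}}\bigg),
\end{equation}
in notation recalled below. We know of no better bound for this class.

When $\alpha<1$, there are two reasons to expect more. First, the threshold $\alpha r(A^*,\bmu^*)$ may fall among exponentially many action values, so $\Delta_{i,\min}$ can be tiny because of an action that \cts{} hardly ever plays. Second, the factor $\log T$ counts rounds of exploration, and such a round is free if its action is an $\alpha$-approximation. Both points lead to the same question: \emph{which} actions does \cts{} use to explore?

\paragraph{Contributions}
Theorem~\ref{thm:frontier} shows, for an arbitrary oracle, that \cts{} explores only near a set of parameters that we call the frontier. Our main result, Theorem~\ref{thm:main}, uses this to strengthen \eqref{eq:old} for the same two policies. It replaces $\Delta_{i,\min}$ by a frontier gap $\Delta_i^\partial\ge\Delta_{i,\min}$, which may be infinite, plus any slack in the oracle's guarantee. Along the way, we find that \eqref{eq:old} is false as stated when $\ell\ge2$ and arms are triggered with small probability (Proposition~\ref{prop:counter}). Our bound has the necessary extra factor in that case, and implies \eqref{eq:old} when $\ell=1$ or triggering is deterministic. We then obtain the following.
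\begin{itemize}
\item For oracles that round the solution of a linear program, generically only the neighbors of the optimal vertex matter (Corollary~\ref{cor:linear}).
\item For coverage with the greedy oracle, the coefficient of $\log T$ is bounded independently of the gaps. It is zero under explicit conditions, the main one being that no single element carries a large share of the optimum (Corollary~\ref{cor:greedy}).
\item After a small change in the oracle, the regret for coverage, influence maximization and Max-Cut is bounded by an explicit polynomial that involves neither $T$, nor the gaps, nor $p^*$ (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:uniform}).
\end{itemize}

\paragraph{Further related work}
The closest precedent for Theorem~\ref{thm:frontier} is due to \citet{komiyama15}. For multiple-play bandits, they observed that independent posterior samples make simultaneous draws of two suboptimal arms rare, and bounded the corresponding term by $\cO(\log\log T)$. \citet{gopalan14} analyzed Thompson sampling through posterior masses that decay at Kullback--Leibler rates. Ignoring small gaps in ordinary bandits was studied by \citet{merlis21}.

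Bounded regret is known when every action triggers every arm with positive probability \citep{saritac17,huyuk20}. Theorem~\ref{thm:uniform} rests on the same mechanism, but the problems of Corollary~\ref{cor:uniform} do not have this property, and the oracle has to create the observations. \citet{quinn26} use a strict margin in the approximation ratio to get horizon-independent bounds for submodular bandits, even with adversarial rewards and full-bandit feedback. Their regret is signed, so that rounds above the benchmark pay for rounds below it. Such a bound does not control the regret studied here, where there is no compensation (see Proposition~\ref{prop:small}).

\paragraph{Limitations}
The additive constant in Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. It may depend on the gaps and on $p^*$. It cannot be polynomial in general \citep{zhang21}, although a modified sampler achieves this for linear rewards and exact oracles \citep{zhang24}. Theorem~\ref{thm:uniform} has no such constant, but it is not a statement about every \rte{} oracle.

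\section{Model and definitions}

We use the CMAB model with probabilistically triggered arms. In round $t$, the agent picks $A_t\in\cA$. A fresh outcome vector $\bX_t\in\R^n$ with mean $\bmu^*$ is drawn from a fixed law, a random set $S_t\subset[n]$ is triggered, and the agent sees $S_t$ and $(X_{i,t})_{i\in S_t}$. We write $\Prb_t$ for the probability given the history before round $t$.

As usual, an outcome must not influence its own triggering. Precisely, we assume one of two things. Either $S_t$ is independent of $\bX_t$ given $A_t$, or the outcomes are mutually independent and $S_t$ is revealed one arm at a time, each decision depending only on $A_t$, on the outcomes already revealed in this round, and on independent randomness.

\begin{definition}[Triggering probabilities]
Let $p_i(A)$ be the probability that action $A$ triggers arm $i$, and $\tr(A)\triangleq\{i:p_i(A)>0\}$. Let
\[m\triangleq\max_A|\tr(A)|,\qquad p_i^*\triangleq\inf\{p_i(A):i\in\tr(A)\},\qquad p^*\triangleq\min_ip_i^*.\]
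We assume that the sets $\tr(A)$ are nonempty and cover $[n]$.
\end{definition}

\begin{definition}[Approximation regret]
Let $A^*$ maximize $r(\cdot,\bmu^*)$, and $r^*\triangleq r(A^*,\bmu^*)$. Set
\[\Delta(A)\triangleq\big(\alpha r^*-r(A,\bmu^*)\big)_+,\qquad\Delta_t\triangleq\Delta(A_t),\qquad R_{T,\alpha}\triangleq\E\sum_{t\le T}\Delta_t.\]
An action is \emph{bad} if $\Delta(A)>0$. We let $\Delta_{i,\min}$ be the infimum of $\Delta(A)$ over bad actions with $i\in\tr(A)$, and $\Delta_{\min}\triangleq\min_i\Delta_{i,\min}$. We assume $\Delta_{\max}\triangleq\sup_A\Delta(A)<\infty$. Throughout, $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}[Smoothness, \citealp{wang17}]
For $\bB\in\R_+^n$, the reward is \emph{$\bB$-smooth} if $|r(A,\bth)-r(A,\bmu^*)|\le\sum_ip_i(A)B_i|\theta_i-\mu_i^*|$ for all actions $A$ and parameters $\bth$.
\end{definition}

\section{Combinatorial Thompson Sampling and arbitrary oracle analysis}

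\subsection{Algorithms}

In round $t$, \cts{} draws $\bth_t$ from a product distribution $\pi_t=\otimes_i\pi_{i,t}$ on $\Theta^n$ and plays $A_t=\ora(\bth_t)$. Let $N_{i,t-1}$ be the number of observations of arm $i$ before round $t$, and $\bar\mu_{i,t-1}$ their average (say $1/2$ if there are none). We study the two versions considered by \citet{perrault22}.

\paragraph{\textsc{cts-beta}} The outcomes are independent and lie in $\Theta=[0,1]$. Each observation $X_{i,t}$ is replaced by a Bernoulli draw with mean $X_{i,t}$, and
\[\pi_{i,t}=\mathrm{Beta}\big(1+N_{i,t-1}\bar\mu_{i,t-1},\,1+N_{i,t-1}(1-\bar\mu_{i,t-1})\big).\]
Here we set $\beta=1$ and $d(y,x)=\kl(y,x)$, the Bernoulli divergence.

\paragraph{\textsc{cts-gaussian}} The outcomes satisfy $\E e^{\boldsymbol\lambda^\top(\bX-\bmu^*)}\le e^{\|\boldsymbol\lambda\|_2^2/8}$ for all $\boldsymbol\lambda\in\R^n$, and $\Theta=\R$. The policy first observes each arm once, which takes at most $n/p^*$ rounds on average. Then, for a parameter $\beta>1$,
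\[\pi_{i,t}=\mathcal N\big(\bar\mu_{i,t-1},\,\beta/(4N_{i,t-1})\big).\]
Here we set $d(y,x)=2(x-y)^2/\beta$.

\subsection{Analysis of \cts: where exploration takes place}

Until Section~\ref{sec:uniform}, the oracle is a fixed measurable map on $\Theta^n$. Let $\overline\Theta$ be $[0,1]$ or $[-\infty,\infty]$. The function $d_i\triangleq d(\mu_i^*,\cdot)$ is continuous from $\overline\Theta$ to $[0,\infty]$.

Fix a partition of $[n]$ into \emph{blocks} such that $S_t$ is always a union of blocks. Singletons are always a valid choice. For $\bth\in\overline\Theta^n$, let $Z(\bth)$ be the union of the blocks on which $\bth$ differs from $\bmu^*$.

\begin{definition}[Frontier]\label{def:frontier}
Let $Z$ be a union of blocks. A \emph{$Z$-witness} is a point $\bet\in\Theta^n$, equal to $\bmu^*$ outside $Z$, such that $\tr(\ora(\bet'))\cap Z\ne\emptyset$ for all $\bet'$ in a neighborhood of $\bet$ in $\Theta^n$. A \emph{weight} is a nonzero vector $\bw\in\R_+^Z$ that is constant on blocks. It defines the \emph{cost}
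\[C_\bw(\bet)\triangleq\sum_{i\in Z}w_id_i(\eta_i),\qquad\text{with }0\cdot\infty=0.\]
A point $\bth\in\overline\Theta^n\setminus\{\bmu^*\}$ is a \emph{frontier point} if, for $Z=Z(\bth)$, there is a weight $\bw$ such that $C_\bw(\bth)\le C_\bw(\bet)$ for every $Z$-witness $\bet$.
\end{definition}

The weights stand for the counters, and the cost for minus the logarithm of the posterior mass. As an illustration, let the oracle select the two best of four arms with means $0.8,0.7,0.2,0.1$. A point at which arms $3$ and $4$ are both selected is not a frontier point if the first two coordinates are correct. Whatever the weights, it is cheaper to overestimate just one of the two arms, and this already causes exploration.

\begin{theorem}\label{thm:frontier}
Assume $p^*>0$, and run either version of \cts{} with any oracle. If $\bth\in\overline\Theta^n\setminus\{\bmu^*\}$ is not a frontier point, then it has a neighborhood $U$ such that
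\[\sum_{t\ge1}\Prb\big[\bth_t\in U,\ \tr(A_t)\cap Z(\bth)\ne\emptyset\big]<\infty.\]
\end{theorem}

The proof is in Appendix~\ref{app:frontier}. It shows that in every round some witness is more likely to be sampled than $\bth$, by a factor that is exponential in the number of observations of $Z(\bth)$.

\section{The case of \rte{} problems}

We recall the condition of \citet{perrault22}.

\begin{assumption}[\rte]\label{ass:r2e}
The oracle is $\ora_2\circ\ora_1$. There are $\ell\ge1$, numbers $c_j\ge0$ and vectors $\bB_j=(B_{ij})_i\in\R_+^n$ with the following properties.
\begin{itemize}
\item $\ora_1(\bth)=(E_1,\dots,E_\ell)$, where $E_j$ maximizes a function $r_j(\cdot,\bth)$ over a set $\cE_j=\cE_j(E_1,\dots,E_{j-1})$. Ties are broken by a fixed order on $\cE_j$.
\item For every sequence with $E_j\in\cE_j$ for all $j$, the action $A=\ora_2(E_1,\dots,E_\ell)$ satisfies
\begin{align}
\Delta(A)&\le\sum_{j}c_j\big(r_j(E_j^*,\bmu^*)-r_j(E_j,\bmu^*)\big),\label{eq:r2e}\\
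|r_j(E_j,\bth)-r_j(E_j,\bth')|&\le\sum_ip_i(A)B_{ij}|\theta_i-\theta_i'|\quad\text{for all }j\text{ and }\bth,\bth'\in\Theta^n,\label{eq:sub}
\end{align}
where $E_j^*$ maximizes $r_j(\cdot,\bmu^*)$ over $\cE_j$.
\end{itemize}
\end{assumption}

The original condition does not mention ties. Some convention is needed, since the regret can otherwise be linear (Appendix~\ref{app:counter}).

\subsection{Analysis}

Our bound involves two quantities. The first replaces $\Delta_{i,\min}$.

\begin{definition}[Frontier gap]
Consider the sequences $(\bth^{(l)})_l$ in $\Theta^n$ that converge to a frontier point $\bth$ with $\theta_i\ne\mu_i^*$, and such that every $\ora(\bth^{(l)})$ is bad and can trigger $i$. We let $\Delta_i^\partial$ be the infimum of $\liminf_l\Delta(\ora(\bth^{(l)}))$ over these sequences.
\end{definition}

Clearly $\Delta_i^\partial\in[\Delta_{i,\min},\infty]$. The second quantity measures how wrong the input must be for the output to be bad.

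\begin{definition}[Certificate]
A pair $(\bb,\kappa)\in\R_+^n\times\R_+$ is a \emph{certificate} if
\begin{equation}\label{eq:cert}
\Delta(\ora(\bth))+\kappa\le\sum_ib_i|\theta_i-\mu_i^*|\qquad\text{whenever }\ora(\bth)\text{ is bad.}
\end{equation}
\end{definition}

Assumption~\ref{ass:r2e} always provides the \emph{standard certificate} $\bb=2\sum_jc_j\bB_j$, $\kappa=0$. To see this, use $r_j(E_j^*,\bth)\le r_j(E_j,\bth)$ in \eqref{eq:r2e}, and apply \eqref{eq:sub} to $E_j$ and to $E_j^*$. Likewise, if $r\ge0$ is $\bB$-smooth and the oracle has ratio $\alpha'\in[\alpha,1]$ on $\Theta^n$, then $(2\bB,(\alpha'-\alpha)r^*)$ is a certificate.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:r2e} hold with $p^*>0$, and let $(\bb,\kappa)$ be a certificate with $\Delta_{\min}+\kappa>0$. For either version of \cts, there is a finite $K$, independent of $T$, such that
\[R_{T,\alpha}\le64\beta\big(2+\log(2m)\big)\sum_{i\in[n]}\frac{b_i^2\log(T)}{p_i^*\,(\Delta_i^\partial+\kappa)}+K.\]
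If $\ell=1$ and the certificate is the standard one, the factors $p_i^*$ can be removed. In particular, if all the frontier gaps are infinite, then $\sup_TR_{T,\alpha}<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It does not use the formula defining $\Delta(A)$, so it also applies to the gaps used for minimization problems. With the standard certificate, the theorem implies \eqref{eq:old} (for $m\ge2$) when $\ell=1$ or $p^*=1$. In the remaining case, \eqref{eq:old} cannot hold with a universal constant, even up to an additive term that is independent of $T$.

\begin{proposition}\label{prop:counter}
For every $p\in(0,1]$, there is a problem satisfying Assumption~\ref{ass:r2e} with $n=m=\ell=2$, $c_j=1$, $B_{ij}\le1$, $\Delta_{\min}=0.1$ and $p^*=p$, on which \textup{\textsc{cts-beta}} has
\[R_{T,\alpha}\ge\frac{\lfloor\log_2(pT)\rfloor-2}{20p}.\]
\end{proposition}

\subsection{Examples with the usual oracles}

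The two corollaries below are proved in Appendix~\ref{app:examples}.

\paragraph{Rounding a linear program}
Suppose that $\ell=1$, that $\cE_1$ is the vertex set of a polytope in $\R^n$, and that $r_1(\bx,\bth)=\bx^\top\bth$. Suppose also that each coordinate is nonzero at some vertex. Up to a sign, this is the form of the rounding oracle for vertex cover.

\begin{corollary}\label{cor:linear}
Run \textup{\textsc{cts-gaussian}} under the hypotheses of Theorem~\ref{thm:main}, with singleton blocks. Let $\bmu^*$ lie outside a finite union of hyperplanes that depends only on the polytope, and let $\bx^\circ=\ora_1(\bmu^*)$. Then
\[\Delta_i^\partial\ge\inf\big\{\Delta(A):A=\ora_2(\by)\text{ is bad},\ i\in\tr(A),\ \by\text{ is adjacent to }\bx^\circ\big\}.\]
So the regret is bounded if no neighbor of $\bx^\circ$ is rounded to a bad action.
\end{corollary}

For instance, adjacent bases of a matroid differ by one exchange. With an exact oracle and generic means in $[0,1]$, the $\alpha$-approximation regret is therefore bounded for all $\alpha\le1-1/r^*$.

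\paragraph{Probabilistic maximum coverage (PMC)}
The arms are the $n$ edges of a bipartite graph between $\nu$ pages and a set of users, with no isolated page. An action is a set $A$ of $k$ pages, and it triggers their edges. With $\theta_{uv}=0$ for non-edges, the reward is
\[f(A,\bth)\triangleq\sum_v\Big(1-\prod_{u\in A}(1-\theta_{uv})\Big).\]
Here $\alpha=1-1/e$, the reward is smooth with $B_i=1$, and the greedy oracle satisfies Assumption~\ref{ass:r2e} \citep{perrault22}. Assume $r^*>0$, and let
\[s\triangleq\max_uf(\{u\},\bmu^*),\qquad c\triangleq\max_v\Big(1-\prod_{u\in A^*}(1-\mu^*_{uv})\Big).\]

\begin{corollary}\label{cor:greedy}
Run \textup{\textsc{cts-beta}} on PMC with the greedy oracle.
\begin{enumerate}
\item[(a)] We have $R_{T,\alpha}\le\cO\big(nk\log(2m)\log(T)/r^*\big)+K$, with a universal constant in the $\cO$.
\item[(b)] Suppose that greedy meets no tie on input $\bmu^*$, that every page has degree larger than $s$, and that
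\[\frac{1-e^{-c}}{c}-\frac{2s}{r^*}\ge1-\frac1e.\]
Then $\sup_TR_{T,\alpha}<\infty$.
\end{enumerate}
\end{corollary}

By comparison, \eqref{eq:old} gives $nk^2\log(m)\log(T)/\Delta_{\min}$. To illustrate (b), take a $D$-regular graph and means in $[0.1,0.9]$. Then $s\le0.9D$, $r^*\ge0.1k$ and $c\le1-10^{-D}$. Once $k$ exceeds a threshold that depends only on $D$, the regret is bounded for almost every such $\bmu^*$.

\subsection{Examples with uniformly bounded regret}\label{sec:uniform}

In Corollary~\ref{cor:greedy}(b), \cts{} spends one slot on exploration and the other slots meet the benchmark. This can be built into the oracle, which removes all conditions on the instance. We now allow a randomized oracle, and we require neither Assumption~\ref{ass:r2e}, nor $\Delta_{\min}>0$, nor $p^*>0$. The proofs for this subsection are in Appendix~\ref{app:uniform}.

\begin{theorem}\label{thm:uniform}
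Let $r\ge0$ be $\bB$-smooth with $r^*>0$, and let $\sigma\in(0,1-\alpha]$ and $q>0$. Suppose that, on every input $\bth\in[0,1]^n$, the oracle surely returns an $(\alpha+\sigma)$-approximation, and that $\E p_i(\ora(\bth))\ge q$ for all $i$. Set
\[P\triangleq\sup_A\sum_ip_i(A)B_i\sqrt{\mu_i^*},\qquad Q\triangleq\sup_A\sum_ip_i(A)B_i.\]
Then \textup{\textsc{cts-beta}} satisfies, for all $T$,
\[R_{T,\alpha}\le\frac{9\log(14n)}{q}\bigg(\frac{64P^2}{\sigma r^*}+4Q\log\Big(1+\frac1\sigma\Big)\bigg).\]
\end{theorem}

\paragraph{PMC and online influence maximization (OIM)}
In OIM, the arms are the $n$ edges of a directed graph on $\nu$ nodes, and each edge is live independently with probability $\mu_i^*$. An action is a set of $k$ nodes. Its reward is the expected number of nodes reached from it by live paths, and it triggers the edges leaving these nodes. This reward is monotone and submodular \citep{kempe03}, and smooth with $B_i=\nu$ \citep{wang17}.

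For both problems we use the following \emph{spare-slot oracle}, based on the classical idea of partial enumeration \citep{nemhauser78}. Starting from each singleton, add $k-2$ elements greedily, and keep the best of the $\nu$ resulting sets. Then add an element drawn uniformly from the ground set. If it is already present, fill the last slot arbitrarily.

\paragraph{Max-Cut}
As in \citet{perrault22}, the arms are the $n$ edges of a graph, an action is a distribution over cuts, and the edges of the drawn cut are triggered. The reward is the expected weight of the cut, and $\alpha\approx0.878$ is the ratio of \citet{goemans95}. In this model $\Delta_{\min}=p^*=0$, so \eqref{eq:old} does not apply. For each edge, our oracle solves the semidefinite relaxation with the two endpoints forced to be antipodal. It keeps the best of the $n$ hyperplane-rounding distributions, and mixes in a uniformly random cut with probability $(1-\alpha)/(2n)$. We treat semidefinite programs as exactly solvable, as that paper does.

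\begin{corollary}\label{cor:uniform}
With these oracles, for all $T$ and all $\bmu^*\in[0,1]^n$, \textup{\textsc{cts-beta}} satisfies
\[R_{T,\alpha}=\begin{cases}
\cO\big(\nu k^2m\log(2n)\big)&\text{for PMC, with }k\ge3\text{ and }\alpha=1-1/e,\\
\cO\big(\nu^3m^2\log(2n)\big)&\text{for OIM, with }k\ge3\text{ and }\alpha=1-1/e,\\
\cO\big(n^3\log(2n)\big)&\text{for Max-Cut,}
\end{cases}\]
with universal constants. The OIM bound still holds if spreads are estimated in round $t$ from $\cO(\nu^2(k\log\nu+\log t))$ simulations.
\end{corollary}

The restriction on $k$ is necessary.

\begin{proposition}\label{prop:small}
For PMC with $k\in\{1,2\}$ and $\alpha=1-1/e$, there are a graph and two mean vectors such that, for every policy, the larger of the two regrets is $\Omega(\log T)$.
\end{proposition}

\section{Conclusion}

The logarithmic part of the approximation regret of \cts{} is governed by the frontier of the oracle, and not by the whole action space. It can vanish with the usual oracles, and for three standard problems a small change in the oracle makes it vanish on every instance. Two questions remain open. We have not shown that every bad action at the frontier is played infinitely often, so our condition for bounded regret is only known to be sufficient. It would also be useful to have an explicit value for the constant $K$.

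\appendix

\section{Standard facts}

For \textsc{cts-gaussian}, sums over $t$ start after the initialization, whose expected regret is finite. When the round is clear, we write $N_i$ and $\bar\mu_i$ for $N_{i,t-1}$ and $\bar\mu_{i,t-1}$. For every $Z\subset[n]$,
\begin{equation}\label{eq:trig}
p^*\,\Prb_t[\tr(A_t)\cap Z\ne\emptyset]\le\Prb_t[S_t\cap Z\ne\emptyset].
\end{equation}

\paragraph{Empirical means}
By our assumption on triggering, for every $\boldsymbol\lambda\in\R^n$ the process
\begin{equation}\label{eq:mart}
\exp\Big(\sum_iN_{i,t}\big(\lambda_i(\bar\mu_{i,t}-\mu_i^*)-\lambda_i^2/8\big)\Big)
\end{equation}
is a supermartingale started at $1$. Let $x_{i,l}$ be the value of $\bar\mu_i-\mu_i^*$ after $l$ observations of arm $i$, or $0$ if there never are that many. Optional stopping gives
\begin{equation}\label{eq:hoeff}
\Prb[|x_{i,l}|>z]\le2e^{-2lz^2}.
\end{equation}
For \textsc{cts-beta}, the same assumption lets us read the observations from independent tables, that of arm $i$ being i.i.d.\ Bernoulli with mean $\mu_i^*$.

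\paragraph{Posteriors}
There is $c_0>0$ such that, for every interval $J\subset\Theta$ and every $x\in\Theta$,
\begin{equation}\label{eq:post}
\pi_{i,t}(J)\le e^{-N_i\inf_Jd(\bar\mu_i,\cdot)},\qquad\frac{\mathrm d\pi_{i,t}}{\mathrm dx}(x)\ge c_0e^{-N_id(\bar\mu_i,x)}.
\end{equation}
This is immediate for Gaussians. For $\mathrm{Beta}(1+j,1+l-j)$, the mass above $x\ge j/l$ is
\[\Prb[\mathrm{Bin}(l+1,x)\le j]\le\Prb[\mathrm{Bin}(l,x)\le j]\le e^{-l\,\kl(j/l,x)},\]
and the other tail is symmetric. The density is $(l+1)\Prb[\mathrm{Bin}(l,x)=j]\ge e^{-l\,\kl(j/l,x)}$. By Pinsker's inequality, both versions satisfy
\begin{equation}\label{eq:tail}
\Prb_t[|\theta_{i,t}-\bar\mu_i|>z]\le2e^{-2N_iz^2/\beta}.
\end{equation}

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\begin{lemma}\label{lem:ld}
Let $J\subset\Theta$ be an interval of positive length, and let $\gamma>0$. For each arm $i$, there is an integrable random variable $\Xi\ge0$ such that, for all $t$,
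\[\Big|\log\pi_{i,t}(J)+N_i\inf_Jd_i\Big|\le\gamma N_i+\Xi.\]
\end{lemma}

\begin{proof}
Choose a compact interval $J'$ of positive length, in the interior of $J$ in $\R$, on which $d_i\le\inf_Jd_i+\gamma/2$. By \eqref{eq:post},
\[c_0|J'|\,e^{-N_i\max_{J'}d(\bar\mu_i,\cdot)}\le\pi_{i,t}(J)\le e^{-N_i\inf_Jd(\bar\mu_i,\cdot)}.\]
The maximum and the infimum are finite continuous functions of $\bar\mu_i$. So there are $l_0$ and $\varepsilon_0>0$ such that the claim holds with $\Xi=0$ whenever $N_i\ge l_0$ and $|\bar\mu_i-\mu_i^*|\le\varepsilon_0$. In all cases, the quantity to be bounded is at most a constant times $1+N_i+N_i(\bar\mu_i-\mu_i^*)^2$. For a large enough constant $C$, we can therefore take
\[\Xi=C+C\sum_{l\ge1}l\,x_{i,l}^2\,\II{|x_{i,l}|>\varepsilon_0},\]
which is integrable by \eqref{eq:hoeff}.
\end{proof}

\paragraph{Step 1: finitely many witnesses suffice}
Let $Z=Z(\bth)$, and let $W$ be the compact set of weights with $\|\bw\|_1=1$. A \emph{box} is a product $V=\prod_iV_i$ of intervals of positive length. Put $C_\bw(V)\triangleq\sum_{i\in Z}w_i\inf_{V_i}d_i$, which is finite and linear in $\bw$.

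Fix $\bw\in W$. Since $\bth$ is not a frontier point, some $Z$-witness $\bet$ has $C_\bw(\bet)<C_\bw(\bth)$. Take a box neighborhood $V$ of $\bet$ on which every output of the oracle can trigger an arm of $Z$. Then $C_\bw(V)\le C_\bw(\bet)$. As a box neighborhood $U$ of $\bth$ shrinks, $C_\bw(U)$ increases to $C_\bw(\bth)$. So $C_\bw(V)<C_\bw(U)$ for small $U$, and this inequality persists for weights close to $\bw$.

By compactness, there are a single box $U$, a finite family $\mathcal V$ of such boxes $V$, and $\gamma>0$ such that
\begin{equation}\label{eq:margin}
\min_{V\in\mathcal V}C_\bw(V)+3\gamma\le C_\bw(U)\qquad\text{for all }\bw\in W.
\end{equation}
Outside $Z$, the point $\bth$ and the witnesses all agree with $\bmu^*$. We may thus shrink $U$ so that $U_i\subset V_i$ for all $i\notin Z$ and $V\in\mathcal V$.

\paragraph{Step 2: comparing posterior masses}
Let $M_t\triangleq\sum_{i\in Z}N_{i,t-1}$. The counters are constant on blocks, so $(N_{i,t-1})_{i\in Z}=M_t\bw$ for some $\bw\in W$. Apply Lemma~\ref{lem:ld} to the finitely many intervals $U_i\cap\Theta$ and $V_i$ with $i\in Z$. With \eqref{eq:margin}, this gives an integrable $\Xi\ge0$ such that, for all $t$,
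\[\Lambda_t\triangleq\min_{V\in\mathcal V}\frac{\pi_t(U)}{\pi_t(V)}\le e^{\Xi-\gamma M_t}.\]

\paragraph{Step 3: summation}
As in \citet{agrawal13}, we charge the event of interest to rounds that bring an observation. Each $V\in\mathcal V$ has $\pi_t(V)\le\Prb_t[\tr(A_t)\cap Z\ne\emptyset]$. By \eqref{eq:trig},
\[\Prb_t[\bth_t\in U,\ \tr(A_t)\cap Z\ne\emptyset]\le\frac{1\wedge\Lambda_t}{p^*}\,\Prb_t[S_t\cap Z\ne\emptyset].\]
The ratio $\Lambda_t$ is determined by the history, and $M_t$ increases whenever $S_t$ meets $Z$. The sum in the theorem is therefore at most
\[\frac1{p^*}\E\sum_t(1\wedge\Lambda_t)\II{S_t\cap Z\ne\emptyset}\le\frac1{p^*}\E\sum_{l\ge0}\big(1\wedge e^{\Xi-\gamma l}\big)\le\frac1{p^*}\Big(1+\frac{1+\E\Xi}{\gamma}\Big).\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that some action is bad. Fix $\varepsilon>0$ with $\varepsilon\|\bb\|_1\le(\Delta_{\min}+\kappa)/2$, and let
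\[I_i\triangleq[\mu_i^*-\varepsilon,\mu_i^*+\varepsilon]\cap\Theta,\qquad F_t\triangleq\{i:\theta_{i,t}\notin I_i\},\qquad J_t\triangleq F_t\cap\tr(A_t),\qquad G_t\triangleq\Delta_t+\kappa.\]
We prove both claims together. For the general claim, set $\rho_{i,t}=1$ and $q_i=p_i^*$. For the claim with $\ell=1$, set $\rho_{i,t}=p_i(A_t)$ and $q_i=1$. In both cases, $\rho_{i,t}\le1\wedge(p_i(A_t)/q_i)$ for $i\in\tr(A_t)$. We call a sequence of events \emph{negligible} if the sum of their probabilities over $t\le T$ is bounded uniformly in $T$.

We need two lemmas. The first is a form of the non-bossiness property of \citet{satterthwaite81}. The second is a variant of estimates of \citet{wang18} and \citet{perrault20}.

\begin{lemma}\label{lem:local}
If $\bth$ and $\bth'$ agree outside $Z$, and neither $\ora(\bth)$ nor $\ora(\bth')$ can trigger an arm of $Z$, then $\ora(\bth)=\ora(\bth')$.
\end{lemma}

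\begin{proof}
Suppose that the two runs of $\ora_1$ first differ at stage $j$, with choices $E_j\ne E_j'$ in the same set $\cE_j$. By \eqref{eq:sub}, each of $r_j(E_j,\cdot)$ and $r_j(E_j',\cdot)$ has the same value at $\bth$ and at $\bth'$. So both choices are maximizers at both points, which contradicts the fixed tie-breaking order.
\end{proof}

\begin{lemma}\label{lem:odds}
Let $O_{i,t}\triangleq\pi_{i,t}(I_i^c)/\pi_{i,t}(I_i)$. For every nonempty $Z\subset[n]$,
\[\E\sum_{t\ge1}\II{S_t\cap Z\ne\emptyset}\prod_{i\in Z}O_{i,t}<\infty.\]
\end{lemma}

\begin{proof}
Let $\tau(\mathbf l)$ be the first round $t$ in which $(N_{i,t-1})_{i\in Z}=\mathbf l$. Each vector $\mathbf l$ contributes at most one term, so it suffices to show that $\sum_{\mathbf l}\E[\II{\tau(\mathbf l)<\infty}\prod_{i\in Z}O_{i,\tau(\mathbf l)}]$ is finite.

\emph{Beta case.} The tables are independent. So it suffices to show that, for one arm with mean $\mu$, the expected odds after $l$ observations are summable in $l$. They are finite for each $l$. Let $j$ be the number of successes. If $|j/l-\mu|<\varepsilon/2$, then by \eqref{eq:tail} the odds are at most $4e^{-l\varepsilon^2/2}$ for large $l$. If $j/l\ge\mu+\varepsilon/2$, then for $x\in[\mu+\varepsilon/4,\mu+\varepsilon/2]$,
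\[\kl(j/l,\mu)-\kl(j/l,x)=\int_\mu^x\frac{j/l-z}{z(1-z)}\,\mathrm dz\ge\frac{\varepsilon^2}4.\]
The posterior mass of $I_i$ is then at least $\frac\varepsilon4(l+1)e^{l\varepsilon^2/4}\,\Prb[\mathrm{Bin}(l,\mu)=j]$. These values of $j$ therefore contribute at most $(4/\varepsilon)e^{-l\varepsilon^2/4}$ in total to the expected odds. The case $j/l\le\mu-\varepsilon/2$ is symmetric.

\emph{Gaussian case.} Let $l=N_i$, $x=\bar\mu_i-\mu_i^*$ and $\xi\sim\mathcal N(0,\beta/(4l))$. Fix $\lambda\in(0,1/\beta)$ with $a\triangleq2/\beta+2\lambda<2$. By the symmetry of $\xi$ and by Markov's inequality,
\[\pi_{i,t}(I_i)\ge e^{-2lx^2/\beta}\,\Prb[|\xi|\le\varepsilon],\qquad\pi_{i,t}(I_i^c)\le e^{-\lambda l\varepsilon^2+2\lambda lx^2}\,\E e^{2\lambda l\xi^2}.\]
Hence $O_{i,t}\le Ce^{-\lambda\varepsilon^2l}e^{alx^2}$, with $C$ independent of $l\ge1$. Stopping \eqref{eq:mart} gives, for all $\mathbf z\in\R^Z$,
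\[\E\Big[\II{\tau(\mathbf l)<\infty}\,e^{\sum_{i\in Z}z_i\sqrt{l_i}\,x_{i,l_i}}\Big]\le e^{\|\mathbf z\|_2^2/8}.\]
Averaging over independent $z_i\sim\mathcal N(0,2a)$ yields $\E[\II{\tau(\mathbf l)<\infty}e^{a\sum_{i\in Z}l_ix_{i,l_i}^2}]\le(1-a/2)^{-|Z|/2}$. The remaining factor $e^{-\lambda\varepsilon^2\|\mathbf l\|_1}$ is summable.
\end{proof}

\paragraph{Step 1: a bad action can trigger a misjudged arm}
Like \citet{wang18}, we move some coordinates of the sample close to their true values. Given the history, draw an auxiliary vector from $\pi_t$ conditioned on $\prod_iI_i$, independently of everything else. Let $\bth_t^Z$ be $\bth_t$ with its coordinates in $Z$ replaced by those of this vector. Define
\[\mathfrak S_t\triangleq\big\{\exists Z\subset F_t:\ \tr(\ora(\bth_t^Z))\cap Z\ne\emptyset\big\}.\]
Since $\pi_t$ is a product measure, the conditional probability that a given nonempty $Z$ realizes this event is
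\[\prod_{i\in Z}\pi_{i,t}(I_i^c)\cdot\Prb_t\big[\tr(A_t)\cap Z\ne\emptyset\,\big|\,\theta_{i,t}\in I_i\ \forall i\in Z\big]\le\frac{\Prb_t[S_t\cap Z\ne\emptyset]}{p^*}\prod_{i\in Z}O_{i,t}.\]
By Lemma~\ref{lem:odds}, $\mathfrak S_t$ is negligible. We claim that if $A_t$ is bad and $\mathfrak S_t$ fails, then
\begin{equation}\label{eq:step1}
G_t\le\sum_{i\in J_t}\rho_{i,t}b_i|\theta_{i,t}-\mu_i^*|+\varepsilon\|\bb\|_1.
\end{equation}
In the general case, take $Z=F_t\setminus\tr(A_t)$. Lemma~\ref{lem:local} gives $\ora(\bth_t^Z)=A_t$, and \eqref{eq:step1} follows from \eqref{eq:cert} at $\bth_t^Z$.

For the claim with $\ell=1$, take $Z=F_t$, $E=\ora_1(\bth_t)$ and $E'=\ora_1(\bth_t^Z)$. The action $\ora_2(E')$ cannot trigger an arm of $Z$, so by \eqref{eq:sub},
\[r_1(E,\bth_t)\ge r_1(E',\bth_t)=r_1(E',\bth_t^Z)\ge r_1(E_1^*,\bth_t^Z)\ge r_1(E_1^*,\bmu^*)-\varepsilon\|\bB_1\|_1.\]
Also $r_1(E,\bth_t)-r_1(E,\bmu^*)\le\sum_{i\in J_t}p_i(A_t)B_{i1}|\theta_{i,t}-\mu_i^*|+\varepsilon\|\bB_1\|_1$. With \eqref{eq:r2e} and $\bb=2c_1\bB_1$, this gives \eqref{eq:step1}.

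\paragraph{Step 2: only frontier gaps occur}
Give each $\bth\in\overline\Theta^n$ an open neighborhood $U(\bth)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\theta_i=\mu_i^*$, then the $i$-th coordinate of every point of $U(\bth)$ lies in $I_i$.
\item[(ii)] If $\bth\ne\bmu^*$ is not a frontier point, then Theorem~\ref{thm:frontier} applies to $U(\bth)$.
\item[(iii)] If $\bth$ is a frontier point and $\theta_i\ne\mu_i^*$, then every bad action that is returned on $U(\bth)$ and can trigger $i$ has gap at least $\Delta_i^\partial/2$.
\end{enumerate}
Property (iii) holds for small enough neighborhoods, since otherwise some sequence in the definition of $\Delta_i^\partial$ would have lower limit at most $\Delta_{\max}\wedge(\Delta_i^\partial/2)<\Delta_i^\partial$. When $\Delta_i^\partial=\infty$, it says that there is no such action.

Take a finite subcover. Let $\mathfrak F_t$ be the union of the events of Theorem~\ref{thm:frontier} over its centers of type (ii). This sequence is negligible. Suppose that $A_t$ is bad, that $\mathfrak F_t$ fails, and that $i\in J_t$. Let $\bth$ be a center with $\bth_t\in U(\bth)$. By (i), $\theta_i\ne\mu_i^*$, so $i\in\tr(A_t)\cap Z(\bth)$. Hence $\bth$ is a frontier point, and (iii) gives
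\begin{equation}\label{eq:step2}
G_t\ge g_i\triangleq(\Delta_i^\partial+\kappa)/2\qquad\text{for all }i\in J_t.
\end{equation}
In particular, arms with $g_i=\infty$ do not belong to $J_t$.

\paragraph{Step 3: concentration}
Define
\begin{align*}
\mathfrak B_t&\triangleq\big\{\exists i\in\tr(A_t):\ N_i=0\text{ or }|\bar\mu_i-\mu_i^*|>\varepsilon/2\big\},\\
\mathfrak D_t&\triangleq\Big\{\sum_iN_i(\theta_{i,t}-\bar\mu_i)^2>\beta\log T\Big\}.
\end{align*}
By \eqref{eq:trig} and \eqref{eq:hoeff}, $\sum_t\Prb[\mathfrak B_t]\le(n/p^*)(1+\sum_{l\ge1}2e^{-l\varepsilon^2/2})$. By \eqref{eq:tail}, each variable $\exp(N_i(\theta_{i,t}-\bar\mu_i)^2/\beta)$ has conditional mean at most $3$, so $\Prb[\mathfrak D_t]\le3^n/T$. Both sequences are negligible.

Call a round \emph{regular} if $A_t$ is bad and $\mathfrak S_t,\mathfrak F_t,\mathfrak B_t,\mathfrak D_t$ all fail. The other rounds contribute at most a constant $K$ to the regret. In a regular round, $|\theta_{i,t}-\mu_i^*|\le2|\theta_{i,t}-\bar\mu_i|$ for $i\in J_t$, and $\varepsilon\|\bb\|_1\le G_t/2$. So \eqref{eq:step1} and the Cauchy--Schwarz inequality give
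\[G_t^2\le\sum_{i\in J_t}z_i,\qquad\text{where }z_i\triangleq\frac{\rho_{i,t}^2a_i}{N_i},\quad a_i\triangleq16\beta b_i^2\log T.\]

\paragraph{Step 4: allocating the regret to the arms}
This step is the allocation argument of \citet{wang18} and \citet[Lemma~4]{perrault22}. In a regular round,
\[G_t\le2\sum_{i\in J_t}\min\Big(\sqrt{z_i},\frac{z_i}{G_t}\Big)\II{z_i\ge G_t^2/(2m)}.\]
This is clear if some $z_i\ge G_t^2$. Otherwise each minimum equals $z_i/G_t$, and the discarded $z_i$ sum to at most $G_t^2/2$. For arms with $g_i<\infty$, let
\[\varphi_i(l)\triangleq\min\Big(\sqrt{\frac{a_i}l},\frac{a_i}{g_il}\Big)\II{0<l\le2ma_i/g_i^2},\]
and let $\varphi_i=0$ for the others. By \eqref{eq:step2}, a regular round has $\Delta_t\le G_t\le2\sum_ip_i(A_t)\varphi_i(N_{i,t-1})/q_i$. Finally, since $\varphi_i$ is nonincreasing on $(0,\infty)$,
\[\E\sum_tp_i(A_t)\varphi_i(N_{i,t-1})=\E\sum_t\II{i\in S_t}\varphi_i(N_{i,t-1})\le\int_0^\infty\varphi_i=\frac{(2+\log(2m))\,a_i}{g_i}.\]
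Substituting $a_i$ and $g_i$ proves the theorem.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

The example adapts the three-armed instance of \citet[Theorem~2]{wang18}. Let $\alpha=0.8$. Arm $1$ always has outcome $1$. Arm $2$ is triggered by every action and plays no other role. There are three actions $A^1,A^2,A^3$. Their rewards are $\theta_1$, $0.7$ and $0.8$, and they trigger arm $1$ with probabilities $1$, $p$ and $0$. Only $A^2$ is bad, with gap $0.1$.

The first stage chooses between \emph{left}, with $r_1=p(1/2-\theta_1)$, and \emph{right}, with $r_1=0$. The second stage maximizes $r_2=r$ over $\{A^1,A^2\}$ after left, and over $\{A^3\}$ after right. The map $\ora_2$ returns this second choice. Then \eqref{eq:r2e} and \eqref{eq:sub} hold with $c_j=1$ and $\bB_j=(1,0)$. The oracle returns $A^2$ if $\theta_1<1/2$ and $A^3$ if $\theta_1>1/2$, and it is a $0.8$-approximation on every input.

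After $l$ observations of arm $1$, a round produces a new one with probability $p2^{-l-1}$. Let $L=\lfloor\log_2(pT)\rfloor-2$, which we may assume positive. The expected time to reach $L$ observations is less than $2^{L+1}/p\le T/2$. By Markov's inequality, $\E N_{1,T}\ge L/2$. Since $\E N_{1,T}$ is $p$ times the expected number of plays of $A^2$, we get $R_{T,\alpha}\ge L/(20p)$.\qed

\medskip
If we take $p=0$ instead, the first stage is always tied. Breaking the tie to the left exactly when $\theta_1<1/2$ gives $R_{T,\alpha}=T/20$. This is why Assumption~\ref{ass:r2e} needs a convention on ties.

\section{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:greedy}}\label{app:examples}

Below, $\bth$ is a frontier point, $Z=Z(\bth)$, and $\bw$ is a weight as in Definition~\ref{def:frontier}. Each block of $Z$ has a coordinate where $\bth$ differs from $\bmu^*$, so $C_\bw(\bth)>0$. Hence \emph{no $Z$-witness has zero cost}.

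\subsection{Proof of Corollary~\ref{cor:linear}}

We exclude the vectors $\bmu^*$ at which two vertices are tied. We also exclude those for which
\[(\by-\bx)^\top\bmu^*=(y_i/y_i')\,(\by'-\bx)^\top\bmu^*\]
for some vertex $\bx$, distinct neighbors $\by,\by'$ of $\bx$, and $i$ with $y_i'\ne0$. Two edges at a vertex are linearly independent, so these are finitely many hyperplanes.

Let $\bx$ be a vertex returned by $\ora_1$ at points arbitrarily close to $\bth$. By \eqref{eq:r2e}, $\ora_2(\bx^\circ)$ is not bad. It thus suffices to show that $\bx$ is $\bx^\circ$ or one of its neighbors.

By \eqref{eq:sub}, $\ora_2(\by)$ can trigger every arm in the support of $\by$. So $Z$ avoids the support of $\bx^\circ$, as otherwise $\bmu^*$ would be a witness of zero cost. Let $\mathcal L$ be the affine space of points equal to $\bmu^*$ outside $Z$, and let $h_\by(\bet)\triangleq(\by-\bx^\circ)^\top\bet$. If $\bet\in\mathcal L$ and $h_\by(\bet)>0$, then at $\bet$ the vertex $\by$ strictly beats every vertex whose support avoids $Z$. Such a point $\bet$ is therefore a witness. In particular, we get a witness by moving any single coordinate of $Z$ far enough in a suitable direction. It follows that $\bw$ is positive on $Z$ and that $\bth$ is finite.

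Let $\by\ne\bx^\circ$ be a vertex with $h_\by(\bth)\ge0$. Since $h_\by(\bmu^*)<0$, the set $\{h_\by\ge0\}$ is a half-space of $\mathcal L$, and witnesses are dense in it. So $\bth$ minimizes the positive definite quadratic $C_\bw$ on this half-space. Hence $h_\by(\bth)=0$, and $(y_i)_{i\in Z}$ is a positive multiple of $(w_i(\theta_i-\mu_i^*))_{i\in Z}$.

Suppose that two neighbors $\by,\by'$ of $\bx^\circ$ had this property. For some ratio $\lambda=y_i/y_i'$, the function $h_\by-\lambda h_{\by'}$ would be constant on $\mathcal L$. It vanishes at $\bth$, so it would vanish at $\bmu^*$, which we excluded. Thus all neighbors satisfy $h_\by(\bth)\le0$, with equality for at most one of them.

Finally, $h_\bx(\bth)\ge0$ by continuity, and $\bx-\bx^\circ$ is a nonnegative combination of the edges at $\bx^\circ$. Only an edge with $h_\by(\bth)=0$ can appear in this combination. So $\bx$ is $\bx^\circ$ or that neighbor $\by$.\qed

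\subsection{Proof of Corollary~\ref{cor:greedy}}

Greedy has ratio $\alpha'=1-(1-1/k)^k$ \citep{nemhauser78}. From $(1-1/k)^k\le e^{-1-1/(2k)}$ we get $\alpha'-\alpha\ge1/(9k)$. So $b_i=2$ and $\kappa=r^*/(9k)$ form a certificate, and (a) follows from Theorem~\ref{thm:main}.

For (b), let the edges of each page form a block. Let $A$ be returned at points arbitrarily close to the frontier point $\bth$. We must show that $A$ is not bad. By continuity, $A$ results from a greedy run on $\bth$, for some way of breaking ties. Let $A_1^\circ\subset\dots\subset A_k^\circ$ be the greedy run on $\bmu^*$, with $A_0^\circ=\emptyset$. The action $A_k^\circ$ is not bad, so assume $A\ne A_k^\circ$.

\paragraph{Step 1: only one page is misjudged}
No page of $A_k^\circ$ lies in $Z$, as otherwise $\bmu^*$ would be a witness of zero cost. For a page $u\notin A_k^\circ$, write $\bmu^*[u,\bx]$ for the vector $\bmu^*$ with the values on the edges of $u$ replaced by $\bx$. Let
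\[h_u(\bx)\triangleq\max_{j\in[k]}\Big(f\big(A_{j-1}^\circ\cup\{u\},\bmu^*[u,\bx]\big)-f(A_j^\circ,\bmu^*)\Big).\]
This function is convex and nondecreasing. It is negative at the true values $\bmu_u^*$, because there are no ties. It is positive near the all-ones vector, because the degree of $u$ exceeds $s$.

If $u$ lies in $Z$ and $h_u(\bx)>0$, then $\bmu^*[u,\bx]$ is a witness. Indeed, near this point greedy follows the sets $A_j^\circ$ until it picks $u$, and it must pick $u$ by the step that attains the maximum. It follows that $\bw$ is positive on $Z$ and that $C_\bw(\bth)<\infty$. In particular, $\theta_i<1$ whenever $\theta_i>\mu_i^*$.

Now let $u$ be the page picked at the first step where the run on $\bth$ differs from the run on $\bmu^*$. The pages of $A_k^\circ$ have their true values, so $u\notin A_k^\circ$ and $h_u(\bth_u)\ge0$. Hence $u$ lies in $Z$. Put $\bx(\lambda)\triangleq\bmu_u^*+\lambda(\bth_u-\bmu_u^*)_+$, which stays in the unit cube for $\lambda$ slightly above $1$. We have $h_u(\bx(0))<0\le h_u(\bx(1))$, so $h_u(\bx(\lambda))>0$ for $\lambda>1$ by convexity. Letting $\lambda\downarrow1$ gives
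\[C_\bw(\bth)\le C_\bw\big(\bmu^*[u,\bx(1)]\big).\]
Since $\bw$ is positive, this forces $\bth=\bmu^*[u,\bx(1)]$. Moreover $h_u(\bth_u)=0$, for otherwise some $\lambda<1$ would give a cheaper witness. The term $j=1$ of $h_u$ then gives $f(\{u\},\bth)\le s$.

\paragraph{Step 2: the value of $A$}
Let $F=f(\cdot,\bth)$, $O=A^*\setminus\{u\}$ and $\psi(x)=(1-e^{-cx})/c$. We show that $F(A)\ge\psi(1)F(O)$. This is the curvature argument of \citet{conforti84}, with curvature measured relative to the comparator as in \citet{vondrak10}.

Let $u_1,\dots,u_k$ be the pages of $A$ in greedy order, $\gamma_1,\dots,\gamma_k$ their marginal gains for $F$, and $A_j=\{u_1,\dots,u_j\}$. The pages of $O$ have their true values, so they cover each user with probability at most $c$. Adding $O$ to a set thus multiplies the marginal gain of a page outside $O$ by at least $1-c$. For $0\le j<k$ and $o_j=|O\cap A_j|$, this gives
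\[F(O)+(1-c)\sum_{l\le j,\ u_l\notin O}\gamma_l\ \le\ F(O\cup A_j)\ \le\ \sum_{l\le j}\gamma_l+(k-o_j)\gamma_{j+1}.\]
In other words, $\gamma_{j+1}\ge y_j/(k-o_j)$, where
\[y_j\triangleq F(O)-\sum_{l\le j,\ u_l\in O}\gamma_l-c\sum_{l\le j,\ u_l\notin O}\gamma_l.\]
Write $a=k-j$ and $b=k-o_j\ge a$. We prove by downward induction on $j$ that $\sum_{l>j}\gamma_l\ge y_j\psi(a/b)$. We may assume $y_j>0$. The case $a=1$ follows from $\psi(x)\le x$. Let $a\ge2$.
\begin{itemize}
\item If $u_{j+1}\notin O$, the sum is at least $\gamma_{j+1}+(y_j-c\gamma_{j+1})\psi(\frac{a-1}b)$. This is nondecreasing in $\gamma_{j+1}$, so it is at least
\[\frac{y_j}c\Big(1-\big(1-\tfrac cb\big)e^{-c(a-1)/b}\Big)\ge y_j\psi(a/b).\]
\item If $u_{j+1}\in O$, let $x=\frac{a-1}{b-1}$. In the same way, the sum is at least $y_j\big(\psi(x)+\frac{1-\psi(x)}b\big)$. This is at least $y_j\psi(a/b)$, because $a/b=x+(1-x)/b$, $\psi'\le1$ and $\psi(x)\le x$.
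\end{itemize}
The case $j=0$ is the desired inequality. Since $F$ and $f(\cdot,\bmu^*)$ agree on sets without $u$,
\[f(A,\bmu^*)\ge F(A)-F(\{u\})\ge\psi(1)(r^*-s)-s\ge\psi(1)r^*-2s\ge\alpha r^*.\]
So all frontier gaps are infinite, and Theorem~\ref{thm:main} gives (b).\qed

\section{Proofs for Section~\ref{sec:uniform}}\label{app:uniform}

\subsection{Proof of Theorem~\ref{thm:uniform}}

Let $H_t\triangleq\max_i|\sqrt{\theta_{i,t}}-\sqrt{\mu_i^*}|\le1$. Fix $h\in(0,1]$ and $t\ge2$, and let $l_0=q(t-1)/2$. In each round, arm $i$ is observed with conditional probability at least $q$. So $\Prb[N_i<l_0]\le e^{-q(t-1)/8}$ by the Chernoff bound.

Recall that $\kl(y,x)\ge(\sqrt y-\sqrt x)^2$. By the maximal form of the Chernoff bound, the running mean of a Bernoulli table with mean $\mu$ passes a level $y$, on the side away from $\mu$, at some sample size $l\ge l_0$ with probability at most $e^{-l_0\kl(y,\mu)}$. This fact and \eqref{eq:post} show that each of the events
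\[\big\{N_i\ge l_0,\ |\sqrt{\bar\mu_i}-\sqrt{\mu_i^*}|>h/2\big\},\qquad\big\{N_i\ge l_0,\ |\sqrt{\theta_{i,t}}-\sqrt{\bar\mu_i}|>h/2\big\}\]
has probability at most $2e^{-l_0h^2/4}$. Hence $\Prb[H_t>h]\le5ne^{-q(t-1)h^2/8}$, and
\begin{equation}\label{eq:H}
\sum_{t\ge1}\Prb[H_t>h]\le1+\frac{8(1+\log(5n))}{qh^2}\le\frac{\Lambda}{h^2},\qquad\Lambda\triangleq\frac{9\log(14n)}q.
\end{equation}
The bound $\Lambda/h^2$ also holds for $h>1$, where the sum is zero.

We have $|\theta_{i,t}-\mu_i^*|\le2\sqrt{\mu_i^*}H_t+H_t^2$. By smoothness, $|r(A,\bth_t)-r(A,\bmu^*)|\le e_t\triangleq2PH_t+QH_t^2$ for every action $A$. Therefore
\begin{equation}\label{eq:value}
r(A_t,\bmu^*)\ge(\alpha+\sigma)\,r(A^*,\bth_t)-e_t\ge(\alpha+\sigma)r^*-2e_t.
\end{equation}
Let $x>0$ and $y=x+\sigma r^*$. If $\Delta_t>x$, then $2e_t>y$, so $H_t>y/(8P)$ or $H_t^2>y/(4Q)$. Since $\Delta_t\le r^*$, \eqref{eq:H} gives
\[R_{T,\alpha}\le\int_0^{r^*}\sum_{t\ge1}\Prb[\Delta_t>x]\,\mathrm dx\le\Lambda\int_{\sigma r^*}^{(1+\sigma)r^*}\Big(\frac{64P^2}{y^2}+\frac{4Q}y\Big)\mathrm dy,\]
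which is at most the stated bound.\qed

\subsection{Proof of Corollary~\ref{cor:uniform}}

If $r^*=0$, the regret is zero. Assume $r^*>0$.

\paragraph{The spare-slot oracle}
Each element is selected with probability at least $1/\nu$, and then all its outgoing edges are triggered. So we can take $q=1/\nu$. We show that we can take $\sigma=1/(11k)$.

Fix the input, and an optimal set with value $\mathrm{OPT}$. By submodularity, one of its elements has value at least $\mathrm{OPT}/k$. In the run started from this element, at most $k-1$ optimal elements are missing at each step. Each greedy step thus removes at least a fraction $1/(k-1)$ of the deficit. The final deficit is at most $\zeta_k\mathrm{OPT}$, where
\[\zeta_k\triangleq\Big(1-\frac1k\Big)\Big(1-\frac1{k-1}\Big)^{k-2}.\]
We have $\zeta_3=\zeta_4=1/3\le1/e-1/33$. For $j=k-1\ge4$,
\[\log\zeta_k=-\log\Big(1+\frac1j\Big)-1+\sum_{l\ge1}\frac1{l(l+1)j^l}\le-1-\frac1{2j}+\frac1{j^2}\le-1-\frac1{4j}.\]
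So $1/e-\zeta_k\ge1/(e(4j+1))\ge1/(11k)$. Filling the last slot cannot decrease the value.

\paragraph{PMC}
Here $Q\le m$. By the Cauchy--Schwarz inequality, $P^2\le m\max_A\sum_{i\in\tr(A)}\mu_i^*\le mks\le mkr^*$. Theorem~\ref{thm:uniform} gives the bound.

\paragraph{OIM}
Here $P,Q\le\nu m$ and $r^*\ge k$, which gives the bound when spreads are computed exactly. Otherwise, run the oracle on the average spread over independent live-edge graphs drawn from $\bth_t$. This average is itself monotone and submodular. By Hoeffding's inequality, with the stated number of simulations, it is within $1/44$ of $r(\cdot,\bth_t)$ on all actions with probability at least $1-1/t^2$. On this event, \eqref{eq:value} loses at most $1/22\le\sigma r^*/2$, so the proof applies with $\sigma/2$ in place of $\sigma$. The other rounds cost at most $\nu\sum_tt^{-2}\le2\nu$.

\paragraph{Max-Cut}
Let $\lambda=(1-\alpha)/(2n)$. On input $\bth$, an optimal cut contains an edge $i$ with $\theta_i\ge\mathrm{OPT}/n$. The relaxation constrained at $i$ has value at least $\mathrm{OPT}$. Hyperplane rounding cuts $i$ almost surely, and it cuts every other edge with probability at least $\alpha$ times its relaxed indicator \citep{goemans95}. The expected weight is thus at least
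\[\theta_i+\alpha(\mathrm{OPT}-\theta_i)\ge(\alpha+2\lambda)\mathrm{OPT}.\]
After mixing, the ratio is at least $(1-\lambda)(\alpha+2\lambda)\ge\alpha+\lambda$. So we can take $\sigma=\lambda$ and $q=\lambda/2$. The reward $\sum_ip_i(A)\theta_i$ is smooth with $B_i=1$, and a uniform cut shows that $r^*\ge\frac12\sum_i\mu_i^*$. Hence $P^2\le2nr^*$ and $Q\le n$, and Theorem~\ref{thm:uniform} gives the bound.\qed

\subsection{Proof of Proposition~\ref{prop:small}}

Take $k+1$ pages, each with its own single user and a Bernoulli outcome. The first $k$ means are $0.1$. The last is $0.01$ under $\Prb$ and $0.9$ under $\Prb'$. For $k\le2$, every action containing the last page has gap at least $0.01$ under $\Prb$, and every other action has gap at least $0.01$ under $\Prb'$.

Let $M$ be the number of rounds in which the last page is played, and let $R,R'$ be the two regrets. The divergence between the two laws of the history is $\kl(0.01,0.9)\,\E M\le300R$. By the Bretagnolle--Huber inequality,
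\[R+R'\ge\frac T{200}\big(\Prb[M>T/2]+\Prb'[M\le T/2]\big)\ge\frac T{400}e^{-300R}.\]
Hence $\max(R,R')=\Omega(\log T)$.\qed

\end{document}
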